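\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bF}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bJ}{\mathbf{J}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}\newcommand{\bl}{\bm{\lambda}}
\newcommand{\bt}{\bm{\theta}}\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cK}{\mathcal{K}}

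\title{Sharp Closed-Form Approximation of Optimal Controls for Nonlinear Replicator Dynamics on Regular Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider steering the replicator dynamics of a generalized rock-paper-scissors game toward its interior equilibrium, at quadratic cost, by varying the winner's payoff. For complete odd circulant games, Griffin and Fan found a second order differential equation for the optimal control of a quasi-linearization of this problem. We solve the quasi-linear problem in closed form for every regular tournament, and we prove that the same formula describes the original nonlinear problem. From any interior state at distance $\eps>0$ from the equilibrium, and for any finite or infinite horizon, every optimal control agrees with the formula at time $t$ up to relative error $O(\eps/(1+\eps t))$. This order is sharp. The constant depends only on the game, the control weight and a compact set of interior initial states. The optimal control is unique in a neighborhood of the equilibrium that does not depend on the horizon, and it can fail to be unique farther away. We also find the control weight above which optimal controls near the equilibrium can fail to decrease. For three strategies it is $1/72$.
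\end{abstract}

\section{Introduction}

Cyclic dominance has been documented in populations of lizards \cite{SL96} and of bacteria \cite{KRFB02}. Its simplest model is rock-paper-scissors under the replicator dynamics \cite{HS98}, and larger communities are modeled by tournaments \cite{AL11}. The balanced ones, in which each strategy beats exactly half of the others, are the regular tournaments. Akin \cite{A18} develops their combinatorics, and Paik and Griffin \cite{PG22} study integrability of the replicator equation on certain tournaments.

Griffin and Belmonte \cite{GB17} studied optimal taxation in a public goods game equivalent to generalized rock-paper-scissors. Griffin and Fan \cite{GF17} extended the analysis to one circulant tournament for each odd number $N=2n+1$ of strategies. In their problem a planner adds $\gamma(t)$ to the winner's payoff and pays $\frac12\norm{\bx}^2+\frac r2\gamma^2$ per unit time until time $t_f$, where $\bx$ is the displacement from equilibrium. They replace the drift and control vector fields by their linear parts, which commute. Their main theorem states that an optimal control of this quasi-linear problem satisfies
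\begin{equation}\label{eq:GF}
r\ddot\gamma+r\gamma\dot\gamma+\frac{n}{N^2}\gamma\left(r\gamma^2+\norm{\bx(t_f)}^2\right)=0 .
\end{equation}
They give a closed form for a large-$N$ approximation of (\ref{eq:GF}), and they prove optimality under a condition on the co-state. The comparison with the nonlinear problem in \cite{GF17} is numerical. Nicolosi, Griffin and Friesz \cite{NGF23} later approximated the nonlinear optimal controls numerically by Fourier series, motivated by their oscillation. We know of no theorem that relates the two problems.

Several parts of control theory are nearby. Raju and Krishnaprasad \cite{RK20} study Lie brackets and controllability of replicator systems. Wei and Pearson \cite{WP78} treat minimum energy control of commutative bilinear systems, and Ryan \cite{R84} obtains explicit feedbacks for bilinear systems by modifying the cost. Estimates for long horizons, such as the turnpike theorem of Tr\'elat and Zuazua \cite{TZ15} and the expansions of Breiten, Kunisch and Pfeiffer \cite{BKP17}, assume a controllable or stabilizable linearization. That assumption fails here, because the equilibrium is a center and the control vector field vanishes there. Optimal trajectories decay only like $1/t$, so errors can accumulate over long times.

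In this paper we treat the nonlinear problem itself, on an arbitrary regular tournament. The initial state is interior, $\eps=\norm{\bx(0)}>0$, and $0<t_f\le\infty$. We prove the following.
\begin{enumerate}
\item For every $N$, the quasi-linear problem has the unique global minimizer
\[
\bar\gamma(t)=\frac{\pi N}{t_f+\bar a}\cot\frac{\pi(t+\bar a)}{2(t_f+\bar a)},
\]
where $\bar a$ solves one scalar equation. No co-state condition is needed (Theorem \ref{thm:QL}).
\item Every optimal control of the \emph{nonlinear} problem satisfies
\[
\left|\gamma(t)/\bar\gamma(t)-1\right|\le K\eps/(1+\eps t),\qquad 0\le t<t_f .
\]
Here $K$ depends on the game, on $r$ and on a compact set of interior initial states, but not on $t_f$. The initial state need not be near the equilibrium. This is our main result (Theorem \ref{thm:main}), and its order is sharp (Proposition \ref{prop:sharp}). It yields a limiting profile that depends on neither the initial state nor $r$ (Corollary \ref{cor:limit}).
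\item Near the equilibrium, the differential equation of the quasi-linear control acquires an extra term of leading order. This gives an exact threshold in $r$ for monotonicity of the nonlinear control (Theorem \ref{thm:osc}).
\item For $\eps$ below a bound independent of $t_f$, the nonlinear optimal control is unique, and $\bar\gamma$ is optimal up to a factor $1+O(\eps^2)$ (Theorem \ref{thm:unique}). In every game, uniqueness fails for some initial states, weights and horizons (Proposition \ref{prop:nonunique}).
\end{enumerate}
The first item is elementary. The others use the relative entropy, which the drift conserves, and the fact that a regular tournament has no resonance among three frequencies.

Section \ref{sec:prelim} collects these facts about the game. Section \ref{sec:general} states the control problem, gives bounds that are uniform in the horizon and solves the quasi-linear case. Section \ref{sec:main} contains the results on the nonlinear problem, and Section \ref{sec:final} discusses what remains open. Appendix \ref{app:control} covers existence and first order conditions, Appendix \ref{app:tech} proves three technical lemmas, and Appendix \ref{app:example} works out the case $N=3$.

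\section{Notation and Preliminary Results}\label{sec:prelim}

Let $N=2n+1\ge3$. A \emph{regular tournament} is a matrix $\bM\in\{0,1\}^{N\times N}$ with
\[
\bM+\bM^T=\one\one^T-\bI,\qquad \bM\one=n\one .
\]
Put $\bL=\bM-\bM^T$. The payoff matrix is $\bL+\gamma\bM$. The complete odd circulant games of \cite{GF17} are the case in which $\bM$ is circulant with first row $(0,0,1,0,1,\dots,0,1)$. On the simplex $\Delta_N=\{\bu\ge\mathbf0:\one^T\bu=1\}$ the replicator dynamics are
\begin{equation}\label{eq:dyn}
\dot\bu=\bF(\bu)+\gamma\bG(\bu),\qquad F_i=u_i(\bL\bu)_i,\quad G_i=u_i\left((\bM\bu)_i-\bu^T\bM\bu\right).
\end{equation}
Let $\bu^*=\one/N$ and $\bx=\bu-\bu^*$, so that $\bx$ lies in $E=\one^\perp$. All gradients and Jacobians are taken on $E$. We write $\partial_\bF\varphi=\nabla\varphi^T\bF$ and, as in \cite{GF17}, $[\bF,\bG]=(D\bF)\bG-(D\bG)\bF$. On the interior of $\Delta_N$ define
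\[
q=\norm{\bx}^2,\qquad \rho=-\frac2{N^2}\sum_i\log(Nu_i),\qquad s=\sqrt\rho,\qquad
\kappa(\bx)=\sum_ix_i^3,\qquad c(\bx)=\sum_ix_i^2(\bL\bx)_i .
\]
The function $\rho$ is a multiple of the relative entropy, the classical Lyapunov function for replicator dynamics \cite{AL84,HS98}. It is positive except at $\bu^*$, and Taylor expansion gives
\begin{equation}\label{eq:taylor}
q-\rho=\tfrac{2N}3\kappa(\bx)+O(\norm{\bx}^4).
\end{equation}
Each set $\{\rho\le R\}$ is a compact subset of the interior, and on it the ratio $s/\norm{\bx}$ is bounded above and away from zero.

\begin{lemma}\label{lem:basic}
The Jacobians of $\bF$ and $\bG$ at $\bu^*$, acting on $E$, are $\bJ=\bL/N$ and $\bH=\frac12\bJ-\frac1{2N}\bI$. Moreover,
\[
\partial_\bF\rho=0,\qquad \partial_\bG\rho=-q/N,\qquad \partial_\bF q=2c(\bx),\qquad \nabla\rho^T[\bF,\bG]=2c(\bx)/N .
\]
\end{lemma}
\begin{proof}
We have $\bL\one=\mathbf0$, $\bM\bx=\frac12(\bL\bx-\bx)$ and $\bu^T\bM\bu=\frac nN-\frac q2$. Hence
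\[
F_i=u_i(\bL\bx)_i,\qquad G_i=\tfrac12u_i\left((\bL\bx)_i-x_i+q\right).
\]
The Jacobians and the first three identities follow, using $\one^T\bx=\one^T\bL\bx=\bx^T\bL\bx=0$. Finally, $\nabla\rho^T[\bF,\bG]=\partial_\bG\partial_\bF\rho-\partial_\bF\partial_\bG\rho$.
\end{proof}

The formula for $\bH$ reflects the known fact that the eigenvalues of $\bM$ on $E$ have real part $-\frac12$ \cite{BG68}. The next proof extends the familiar observation that $-\frac12$ itself cannot be an eigenvalue of an integer matrix.

\begin{lemma}\label{lem:res}
If $\nu_1,\nu_2,\nu_3$ are eigenvalues of $\bJ$ on $E$, not necessarily distinct, then $\nu_1+\nu_2\pm\nu_3\ne0$.
\end{lemma}
\begin{proof}
Since $\bJ$ is real and skew-symmetric, its spectrum is closed under negation, so it is enough to treat the plus sign. On $E$ we have $N\bJ=2\bM+\bI$. Thus $N\nu_j=2\mu_j+1$, where $\mu_j$ is an eigenvalue of $\bM$ and hence an algebraic integer. If the sum vanished, then $\mu_1+\mu_2+\mu_3=-\frac32$, which is not an algebraic integer.
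\end{proof}

We now take the first step of Poincar\'e's normal form \cite[Chapter 5]{Ar88}. Say that a function $\varphi$, smooth on a punctured neighborhood of $\bu^*$, has \emph{order $j$} if $|\varphi|+s\norm{\nabla\varphi}=O(s^j)$. Put $b=q/\rho-1$.

\begin{lemma}\label{lem:normal}
There are smooth coordinates $\bz=\bx+O(\norm{\bx}^2)$ near $\bu^*$ in which (\ref{eq:dyn}) reads
\begin{equation}\label{eq:normal}
\dot\bz=(\bJ+\gamma\bH)\bz+\mathbf f_0(\bz)+\gamma\mathbf f_1(\bz),\qquad \mathbf f_0=O(\norm{\bz}^3),\quad \mathbf f_1=O(\norm{\bz}^2).
\end{equation}
There are also functions $B$ and $e$ such that $b$, $B$ and $\partial_\bG B$ have order $1$, $e$ has order $2$, and along every trajectory near $\bu^*$, for any control,
\begin{equation}\label{eq:cob}
b=\dot B+e-\gamma\,\partial_\bG B .
\end{equation}
\end{lemma}
\begin{proof}
Diagonalize $\bJ$ over $\mathbb C$. On quadratic maps, the operator $\bm\psi\mapsto(D\bm\psi)\bJ\bx-\bJ\bm\psi$ has eigenvalues $\nu_1+\nu_2-\nu_3$. On cubic forms, the operator $P\mapsto\nabla P^T\bJ\bx$ has eigenvalues $\nu_1+\nu_2+\nu_3$. Both real operators are invertible by Lemma \ref{lem:res}.

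Choose $\bm\psi$ whose image is minus the quadratic part of $\bF$. Then $\bz=\bx+\bm\psi(\bx)$ gives (\ref{eq:normal}). Choose $P$ whose image is $\frac{2N}3\kappa$, and put $B=P/\rho$. Since $\partial_\bF\rho=0$, the function $e=b-\partial_\bF B$ equals $(q-\rho-\partial_\bF P)/\rho$. It has order $2$ by (\ref{eq:taylor}). The functions $b$, $B$ and $\partial_\bG B=\partial_\bG P/\rho+Pq/(N\rho^2)$ have order $1$, and (\ref{eq:cob}) is the chain rule.
\end{proof}

\section{The Control Problem and Some General Results}\label{sec:general}

Fix $r>0$, $t_f\in(0,\infty]$ and an interior state $\bu_0\ne\bu^*$. The problem of \cite{GF17} is
\begin{equation}\label{eq:problem}
\mathcal C_N=\left\{\begin{aligned}
\min_{\gamma\in L^2(0,t_f)}\;&\cI(\gamma)=\int_0^{t_f}\frac12\norm{\bu-\bu^*}^2+\frac r2\gamma^2\,dt\\
\text{s.t. }\;&\dot\bu=\bF(\bu)+\gamma\bG(\bu),\quad\bu(0)=\bu_0 .
\end{aligned}\right.
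\end{equation}
We put no pointwise constraint on $\gamma$. Trajectories stay in the interior and never reach $\bu^*$. Let $V(t_f)$ be the optimal value, and write
\[
\bx_0=\bu_0-\bu^*,\qquad \eps=\norm{\bx_0},\qquad k=2N\sqrt r,\qquad \Gamma(t)=\int_0^t\gamma .
\]
Constants $C$, and those implied by $O(\cdot)$ and $\asymp$, may depend on $\bM$, on $r$ and on a compact set $\cK$ of interior initial states when one has been fixed. They do not depend on $t$, $t_f$, $\bu_0\in\cK$ or the choice of optimal control. We write $s(t)$ for $s(\bu(t))$, and similarly for other functions.

\subsection{Bounds That Are Uniform in the Horizon}

\begin{lemma}\label{lem:apriori}
Optimal controls exist. For $\bu_0\in\cK$, optimal trajectories stay in a fixed compact subset of the interior, and for $0\le t\le\tau\le t_f$ with $\tau$ finite,
\begin{equation}\label{eq:apriori}
\int_t^{t_f}(s^2+\gamma^2)\le Cs(t),\qquad s(\tau)\le Cs(t),\qquad t\,s(t)\le C .
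\end{equation}
In particular, $\int_t^{t_f}s^{j+1}\le Cs(t)^j$ for $j=1,2,3,4$.
\end{lemma}
\begin{proof}
Use the locally Lipschitz damping feedback $\gamma=s(\bu)$, in the spirit of \cite{JQ78}. By Lemma \ref{lem:basic} it gives $\dot s=-q/(2N)$. Hence $\int q\le2Ns(0)$, and on each set $\{\rho\le R\}$ the optimal value is at most a constant times $s(0)$, for every horizon. Existence follows as in Appendix \ref{app:control}.

Since $q\le1$, every trajectory has $|\dot\rho|\le|\gamma|q\le q+\gamma^2$. So optimal trajectories from $\cK$ stay in a fixed set $\{\rho\le R\}$. Their tails are optimal, which gives the first bound. The second follows from the first and $|\dot s|=|\gamma|q/(2Ns)\le C(s^2+\gamma^2)$. Together they give
\[
\tau s(\tau)^2\le C\int_{\tau/2}^\tau s^2\le Cs(\tau/2).
\]
Multiplying by $\tau$, we see that the supremum $S$ of $\tau s(\tau)$ over any bounded interval $[0,T]\subset[0,t_f]$ satisfies $S^2\le CS$. This is the third bound.
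\end{proof}

For a control $\gamma$ and an initial point $\bz_0\ne\mathbf0$, define
\[
\bm\Psi(t)=e^{t\bJ+\Gamma(t)\bH}=e^{-\Gamma(t)/2N}e^{(t+\Gamma(t)/2)\bJ},\qquad \sigma(t)=\norm{\bz_0}e^{-\Gamma(t)/2N}.
\]
Thus $\bm\Psi$ is a scalar multiple of an orthogonal matrix. Write the solution of (\ref{eq:normal}) as $\bz=\norm{\bz_0}\bm\Psi\bw$, so that $\norm{\bz}=\sigma\norm{\bw}$ and $\norm{\bw(0)}=1$. The next lemma is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:compare}
Suppose that $\delta=\sup\sigma+\int_0^{t_f}(\sigma^2+\gamma^2)$ is smaller than a constant depending only on $\bM$. Then the trajectory stays in the domain of the coordinates $\bz$, and
\[
\bw(t)=\bw(0)+O(\delta),\qquad \bm\Phi(t):=D_{\bz_0}\bz(t)=\bm\Psi(t)(\bI+O(\delta)),
\]
where the derivative is taken with the control held fixed. If $t_f=\infty$, then $\bw(t)$ converges.
\end{lemma}

Call an optimal trajectory \emph{small} if $s(0)\le s_*$. Here $s_*>0$ depends only on $\bM$ and $r$, and will be decreased finitely many times. By (\ref{eq:apriori}), a small trajectory stays in the domain of $\bz$. Along it $\norm{\dot\bw}\le C(s^2+|\gamma|s)\norm{\bw}$, so $\norm{\bw}=e^{O(s(0))}$. Therefore
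\begin{equation}\label{eq:small}
\sigma\asymp s\quad\text{and}\quad\delta\le Cs(0)\qquad\text{along small trajectories,}
\end{equation}
and Lemma \ref{lem:compare} applies. Tails of a small trajectory are optimal and start from $s(t)\le Cs_*$. So, after decreasing $s_*$, an estimate proved at time $0$ holds at every time.

Given an optimal control $\gamma$, let $U(t,\bu)=\frac12\int_t^{t_f}q$, computed along the trajectory that starts from $\bu$ at time $t$ and uses this same $\gamma$. The co-state is $\bl(t)=\nabla_\bu U(t,\bu(t))$.

\begin{lemma}\label{lem:EL}
For $0<t_f\le\infty$ the co-state is well defined, $\gamma$ agrees almost everywhere with a smooth function, and
\begin{equation}\label{eq:EL}
\dot\bl=-\tfrac12\nabla q-(D\bF+\gamma D\bG)^T\bl,\qquad r\gamma=-\bl^T\bG,\qquad
r\dot\gamma=\tfrac12\partial_\bG q+\bl^T[\bF,\bG].
\end{equation}
\end{lemma}
The proof is in Appendix \ref{app:control}. We always use the smooth version of $\gamma$. The last identity is the one from which \cite{GF17} starts. There the bracket vanishes, while here it must be kept.

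\subsection{The Quasi-Linear Case}

The quasi-linear problem $\tilde{\mathcal C}_N$ has the cost in (\ref{eq:problem}) and the dynamics $\dot\bx=(\bJ+\gamma\bH)\bx$, with $\bx(0)=\bx_0\in E$. For $t\le t_f$ and $t+a>0$ define
\begin{equation}\label{eq:profile}
\omega=\frac{\pi}{2(t_f+a)},\qquad m_a(t)=\frac{\sin\omega(t+a)}{\omega},\qquad g_a(t)=2N\omega\cot\omega(t+a).
\end{equation}
If $t_f=\infty$, put $m_a(t)=t+a$ and $g_a(t)=2N/(t+a)$. In both cases $g_a=2N\dot m_a/m_a$ and $\dot g_a=-2N/m_a^2$. The following bounds are proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:calc}
For $t<t_f$ and $t+a>0$,
\begin{gather*}
\tfrac2\pi(t+a)\le m_a(t)\le t+a,\qquad \tfrac2\pi\le\partial_am_a(t)\le1,\qquad |\partial_a\log g_a(t)|\le\frac3{t+a},\\
\frac N{t+a}\min\left\{1,\frac{t_f-t}{t+a}\right\}\le g_a(t)\le\frac{2N}{t+a}.
\end{gather*}
\end{lemma}

Hence there is exactly one $\bar a>0$ with
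\begin{equation}\label{eq:abar}
m_{\bar a}(0)=k/\eps,\qquad\text{and it satisfies}\qquad k/\eps\le\bar a\le\pi k/(2\eps).
\end{equation}

\begin{theorem}\label{thm:QL}
For every regular tournament, $r>0$ and $t_f\in(0,\infty]$, the unique global minimizer of $\tilde{\mathcal C}_N$ is $\bar\gamma=g_{\bar a}$. Its trajectory $\bar\bx$ has $\norm{\bar\bx}=k/m_{\bar a}$, and
\begin{equation}\label{eq:QLode}
2Nr\dot{\bar\gamma}+\norm{\bar\bx}^2=0,\qquad N\ddot{\bar\gamma}+\bar\gamma\dot{\bar\gamma}=0 .
\end{equation}
\end{theorem}
\begin{proof}
For any control, $\bx=\bm\Psi\bx_0$ and so $\norm{\bx}^2=\eps^2e^{-\Gamma/N}$. For $\bar\gamma=2N\dot m_{\bar a}/m_{\bar a}$ this gives $\norm{\bar\bx}=k/m_{\bar a}$. Then (\ref{eq:QLode}) follows from $\dot g_a=-2N/m_a^2$.

Let $h\in L^2(0,t_f)$ and $\eta=\int_0^th$. Since $e^{-\eta/N}\ge1-\eta/N$, the cost of $\bar\gamma+h$ exceeds that of $\bar\gamma$ by at least
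\[
\int_0^{t_f}\left(-\frac{\norm{\bar\bx}^2\eta}{2N}+r\bar\gamma h+\frac r2h^2\right)dt
=r\big[\bar\gamma\eta\big]_0^{t_f}+\frac r2\norm{h}_{L^2}^2 .
\]
The boundary term is zero. Indeed, $\bar\gamma(t_f)=0$ for finite $t_f$, and $\bar\gamma\eta=O(t^{-1/2})$ for $t_f=\infty$.
\end{proof}

Since $r\bar\gamma^2+\norm{\bar\bx(t_f)}^2=\norm{\bar\bx}^2$, the last term of (\ref{eq:GF}) equals $-(1-1/N)r\bar\gamma\dot{\bar\gamma}$. Thus (\ref{eq:GF}) reduces to the second equation in (\ref{eq:QLode}). The last term is not negligible against the middle one for large $N$. The equation $\ddot\zeta+\zeta\dot\zeta=0$, obtained in \cite{GF17} by dropping it, is satisfied by $\bar\gamma/N$ rather than by $\bar\gamma$.

\section{Application of the Estimates to the Nonlinear Problem}\label{sec:main}

We now return to $\mathcal C_N$. Along an optimal trajectory put $Y(t)=\int_t^{t_f}q$, so that $Y\le Cs$. In the next two lemmas, each error term is evaluated at the same time as the quantity that it estimates.

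\begin{lemma}\label{lem:costate}
Along a small trajectory,
\begin{equation}\label{eq:costate}
\bl=\tfrac12Y\,\nabla\log\rho+O(\min\{Y,s^2\}),\qquad
\gamma=\frac{Y}{2Nr}(1+b)+O(s\min\{Y,s^2\}).
\end{equation}
In particular, $\gamma>0$ on $[0,t_f)$.
\end{lemma}
\begin{proof}
The second formula follows from the first, because $r\gamma=-\bl^T\bG$ and $\partial_\bG\log\rho=-(1+b)/N$. It suffices to prove the first at time $0$. We work in the coordinates $\bz$ and write $s_0=s(0)$. Then $\bl(0)=\frac12\int_0^{t_f}\bm\Phi^T\nabla q\,dt$.

\emph{The error is $O(Y)$.} By Lemma \ref{lem:compare} and (\ref{eq:small}),
\[
\nabla q=2\bz+O(s^2)=2\bm\Psi(\bz_0+O(s_0^2)),\qquad q=e^{-\Gamma/N}\norm{\bz_0}^2(1+O(s_0)).
\]
Since $\bm\Psi^T\bm\Psi=e^{-\Gamma/N}\bI$, we obtain
\[
\bm\Phi^T\nabla q=q\left(2\bz_0/\norm{\bz_0}^2+O(1)\right)=q\left(\nabla\log\rho(\bz_0)+O(1)\right).
\]
Integration gives the claim, which therefore holds at all times. It implies $\bl=O(Y/s)=O(1)$. Also $[\bF,\bG]=O(s^2)$, because $\bJ$ and $\bH$ commute. So (\ref{eq:EL}) and Lemma \ref{lem:basic} give
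\begin{equation}\label{eq:slow}
\gamma=O(s),\qquad\dot\gamma=O(s^2),\qquad\dot\rho=O(s^3).
\end{equation}

\emph{The error is $O(s^2)$.} Fix $\bm\xi$ with $\norm{\bm\xi}=s_0$. Let a prime denote the derivative with respect to $\bz_0$ in the direction $\bm\xi$, with the control held fixed, so that $\varphi'=\nabla\varphi^T\bm\Phi\bm\xi$. Since $\bm\Phi\bm\xi=O(s)$, a function of order $j$ has $\varphi'=O(s^j)$. The identities (\ref{eq:cob}) and $\frac d{dt}\log\rho=-\gamma(1+b)/N$ hold for all nearby initial points. Differentiating them gives
\[
b'=\frac d{dt}B'+O(s^2),\qquad B'=O(s),\qquad \frac d{dt}(\log\rho)'=-\frac\gamma Nb' .
\]
Integrate by parts, using (\ref{eq:slow}) and Lemma \ref{lem:apriori}:
\[
\int_0^t\gamma b'=\big[\gamma B'\big]_0^t+\int_0^tO(s^3)=O(s_0^2),\qquad
\int_0^t\rho b'=\big[\rho B'\big]_0^t+\int_0^tO(s^4)=O(s_0^3).
\]
The first estimate shows that $(\log\rho)'(t)=(\log\rho)'(0)+O(s_0^2)$. From $q=\rho(1+b)$ we have $q'=q(\log\rho)'+\rho b'$. Hence
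\[
2\bl(0)^T\bm\xi=\int_0^{t_f}q'=Y(0)\,\nabla\log\rho(\bz_0)^T\bm\xi+O(s_0^3).
\]
As $\bm\xi$ is any vector of length $s_0$, this proves the claim.
\end{proof}

Write $\rho_f=\rho(t_f)$. When $t_f=\infty$, we set $\rho_f=0$ and $\bx(t_f)=\mathbf0$.

\begin{lemma}\label{lem:profile}
For each small trajectory there is a constant $a>0$ such that, for $0\le t<t_f$,
\begin{gather}
k/s=m_a+O(s),\qquad s\asymp1/(t+a),\qquad \gamma=g_a\,(1+O(s)),\label{eq:prof1}\\
\gamma=(1+b)g_a+O(s^3),\qquad q=r\gamma^2+\norm{\bx(t_f)}^2+O(s^3).\label{eq:prof2}
\end{gather}
\end{lemma}
\begin{proof}
Put $y=Y/k$, so that $y=O(s)$. Lemma \ref{lem:costate} gives
\begin{equation}\label{eq:y}
\sqrt r\,\gamma=y(1+b)+O(s^3),\qquad\sqrt r\,\gamma=y(1+O(s)).
\end{equation}
Consequently
\[
\dot y=-\frac1k\rho(1+b),\qquad\dot\rho=-\frac2ky\rho(1+b)^2+O(s^5).
\]
By (\ref{eq:cob}) and (\ref{eq:slow}), $b=\dot B+O(s^2)$. Therefore
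\[
\frac d{dt}(\rho-y^2)=-\frac2ky\rho\,\dot B+O(s^5).
\]
Integrate by parts from $t$ to $t_f$, using $B=O(s)$, $\frac d{dt}(y\rho)=O(s^4)$ and Lemma \ref{lem:apriori}. This gives
\begin{equation}\label{eq:energy}
\rho=y^2+\rho_f+O(s^4).
\end{equation}
The second formula in (\ref{eq:prof2}) follows from (\ref{eq:energy}), (\ref{eq:y}) and (\ref{eq:taylor}).

Now define
\[
\chi(t)=k\int_{y(t)}^\infty\frac{dv}{v^2+\rho_f}.
\]
By (\ref{eq:energy}),
\[
\dot\chi=\frac{\rho(1+b)}{y^2+\rho_f}=1+b+O(s^2)=1+\dot B+O(s^2).
\]
So $\chi(t)-t$ has a limit $a$ as $t\to t_f$, and $\chi(t)=t+a+\ell(t)$ with
\begin{equation}\label{eq:lag}
|\ell(t)|\le Cs(t)\min\{1,t_f-t\}.
\end{equation}
Here the bound $Cs(t)$ comes from $\dot\chi-1=\dot B+O(s^2)$, and the other comes from $\dot\chi-1=O(s)$.

If $t_f<\infty$, then $t_f+a=\chi(t_f)=\pi k/(2\sqrt{\rho_f})$. Thus $\omega=\sqrt{\rho_f}/k$ in (\ref{eq:profile}), and evaluating the integral gives $y=k\omega\cot\omega\chi$. If $t_f=\infty$, then $y=k/\chi$. In both cases,
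\[
y(t)=\sqrt r\,g_a(t+\ell),\qquad\sqrt{y^2+\rho_f}=k/m_a(t+\ell).
\]
By (\ref{eq:energy}), $m_a(t+\ell)=k/s+O(s)$. Since $m_a$ is $1$-Lipschitz in time, $m_a=k/s(t)+O(s(t))$ on the whole interval between $t$ and $t+\ell$. At $t=0$ we get $a+\ell\ge m_a(\ell)\ge k/(2s(0))$, so $a>0$ when $s_*$ is small. Lemma \ref{lem:calc} then gives $s\asymp1/(t+a)$.

On the same interval, $|\dot g_a|=2N/m_a^2\le Cs(t)^2$. With (\ref{eq:lag}) this yields
\[
g_a(t+\ell)=g_a(t)+O(s^3\min\{1,t_f-t\}).
\]
Lemma \ref{lem:calc} gives $g_a(t)\ge C^{-1}s^2\min\{1,t_f-t\}$. So the last error is both $O(s^3)$ and $O(s\,g_a)$. The remaining claims follow from (\ref{eq:y}).
\end{proof}

\begin{theorem}\label{thm:main}
Let $\bM$ be a regular tournament, let $r>0$, and let $\cK$ be a compact subset of the interior of $\Delta_N$. There is a constant $K=K(\bM,r,\cK)$ with the following property. For every $\bu_0\in\cK\setminus\{\bu^*\}$, every $t_f\in(0,\infty]$ and every optimal control $\gamma$ of the nonlinear problem $\mathcal C_N$,
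\[
\left|\frac{\gamma(t)}{\bar\gamma(t)}-1\right|\le\frac{K\eps}{1+\eps t},\qquad
\left|\frac1{\norm{\bx(t)}}-\frac1{\norm{\bar\bx(t)}}\right|\le K\qquad(0\le t<t_f),
\]
where $\bar\gamma=g_{\bar a}$ and $\norm{\bar\bx}=k/m_{\bar a}$ are given by (\ref{eq:profile}) and (\ref{eq:abar}).
\end{theorem}
\begin{proof}
By (\ref{eq:abar}), $\eps/(1+\eps t)\asymp1/(t+\bar a)$. By (\ref{eq:taylor}), $1/\norm{\bx}=1/s+O(1)$ along the trajectory.

Suppose first that $s(0)\le s_*$, and take $a$ from Lemma \ref{lem:profile}. Then $a\asymp1/\eps\asymp\bar a$ and
\[
m_a(0)=k/\eps+O(1)=m_{\bar a}(0)+O(1).
\]
Since $\partial_am_a\ge2/\pi$, we have $|a-\bar a|\le C$. Lemma \ref{lem:calc} now gives
\begin{equation}\label{eq:shift}
|\log(g_a/g_{\bar a})|\le C/(t+\bar a),\qquad|m_a-m_{\bar a}|\le C .
\end{equation}
Together with (\ref{eq:prof1}), this proves both estimates.

Now suppose that $s(0)>s_*$, so that $\bar a\asymp1$. By (\ref{eq:apriori}) there is a time $t_1$, depending only on $\bM,r,\cK$, such that $s(t_1)\le s_*$ whenever $t_1<t_f$. Let $t_2=\min\{t_1,t_f\}$. We have $\int_0^{t_2}|\gamma|\le C$ and $|\frac d{dt}\log s|\le C|\gamma|$, so $s\asymp1$ on $[0,t_2]$.

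If $t_1<t_f$, apply Lemma \ref{lem:profile} to the tail that starts at $t_1$. A shift of time in (\ref{eq:profile}) only shifts $a$. So (\ref{eq:prof1}) holds for $t\ge t_1$, with a constant $a$ that satisfies $t_1+a\asymp1/s(t_1)\asymp1$. Hence $|a-\bar a|\le C$, and $t+a\asymp t+\bar a$ for $t\ge t_1$. Then (\ref{eq:shift}) holds for $t\ge t_1$, and both estimates follow there.

It remains to treat $t<t_2$. There $\norm{\bx}\asymp\norm{\bar\bx}\asymp1$, so we only need to bound $|\gamma|/\bar\gamma$. If $t_2=t_f$, then $\bl(t_2)=\mathbf0$. Otherwise Lemma \ref{lem:costate} gives
\[
\norm{\bl(t_2)}\le CY(t_2)/s(t_2)\le C\min\{1,t_f-t_2\}.
\]
Gronwall's inequality, applied backward to (\ref{eq:EL}), gives $|\gamma(t)|\le C\norm{\bl(t)}\le C\min\{1,t_f-t\}$. By Lemma \ref{lem:calc}, this is at most $C\bar\gamma(t)$.
\end{proof}

\subsection{Closed Form Analysis of Long Horizons}

At large times, the leading term of the control does not depend on the initial state or on $r$. It depends on the tournament only through $N$.

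\begin{corollary}\label{cor:limit}
Fix $\bM$, $r$ and an interior state $\bu_0\ne\bu^*$, and let the implied constants depend on them. Every optimal control of $\mathcal C_N$ satisfies
\[
\gamma(t)=\frac{\pi N}{t_f}\cot\left(\frac{\pi t}{2t_f}\right)\left(1+O(1/t)\right),\qquad1\le t<t_f,
\]
uniformly in $t_f$. For $t_f=\infty$ the leading term is $2N/t$. Moreover, as $t_f\to\infty$,
\[
V(\infty)-V(t_f)=\frac{\pi^2N^2r}{2t_f}+O(t_f^{-2}).
\]
\end{corollary}
\begin{proof}
Lemma \ref{lem:calc} gives $|\log(g_{\bar a}/g_0)|\le3\bar a/t$, so the first claim follows from Theorem \ref{thm:main}.

Truncating an optimal control, or extending it by zero, shows that $V$ is nondecreasing and Lipschitz. It also shows that, as $h\downarrow0$,
\[
V(t_f\pm h)\le V(t_f)\pm\tfrac h2\norm{\bx(t_f)}^2+o(h).
\]
So $V'(t_f)=\frac12\norm{\bx(t_f)}^2$ almost everywhere. Theorem \ref{thm:main} gives $\norm{\bx(t_f)}=\pi k/(2t_f)+O(t_f^{-2})$. Continuing an optimal control by the feedback $\gamma=s$ gives $0\le V(\infty)-V(t_f)\le Cs(t_f)\to0$. Now integrate $V'$ from $t_f$ to $\infty$.
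\end{proof}

The finer behavior depends on the direction of $\bx$. For a small trajectory with $t_f=\infty$, Lemma \ref{lem:compare} and (\ref{eq:small}) give a unit vector $\bt=\bx_0/\eps+O(\eps)$ such that
\begin{equation}\label{eq:direction}
\bx(t)/\norm{\bx(t)}=e^{\tau(t)\bJ}\bt+o(1)\quad(t\to\infty),\qquad\tau(t)=t+\Gamma(t)/2 .
\end{equation}
The function $\tau(t)$ increases continuously to $\infty$. For any cubic form $p$, Lemma \ref{lem:res} shows that $p(e^{\tau\bJ}\bt)$ is a trigonometric polynomial in $\tau$ without constant term. It is therefore almost periodic with mean zero, and
\begin{equation}\label{eq:ap}
\liminf_{\tau\to\infty}p(e^{\tau\bJ}\bt)\le0,\qquad\limsup_{\tau\to\infty}p(e^{\tau\bJ}\bt)\ge p(\bt).
\end{equation}

\begin{proposition}\label{prop:sharp}
For every $\bM$ and $r$, the first bound of Theorem \ref{thm:main} has the right order in both $\eps$ and $t$. Precisely, let $t_f=\infty$ and $\bx_0=\eps\bt_0$, where $\bt_0\in E$ is a unit vector with $\kappa(\bt_0)>0$. For all small $\eps$,
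\[
\frac{\gamma(0)}{\bar\gamma(0)}=1+\frac N3\kappa(\bt_0)\eps+O(\eps^2),\qquad
\limsup_{t\to\infty}\,t\left|\frac{\gamma(t)}{\bar\gamma(t)}-1\right|>0 .
\]
\end{proposition}
\begin{proof}
Such vectors exist, for example the normalization of $(2,-1,-1,0,\dots,0)$. By (\ref{eq:taylor}),
\begin{equation}\label{eq:b}
b=\tfrac{2N}3\norm{\bx}\,\kappa(\bx/\norm{\bx})+O(s^2).
\end{equation}
Lemma \ref{lem:profile} gives $\sqrt r\gamma(0)=(1+b)s+O(s^3)$, while $\sqrt r\bar\gamma(0)=\eps=s\sqrt{1+b}$. The ratio is $\sqrt{1+b}+O(\eps^2)$, which is the first claim. The same lemma gives $t\norm{\bx}\to k$ and
\[
t\left(\frac{\gamma(t)}{\bar\gamma(t)}-1\right)=\bar a-a+\frac{2Nk}3\kappa(e^{\tau(t)\bJ}\bt)+o(1).
\]
For small $\eps$ we have $\kappa(\bt)>0$. By (\ref{eq:ap}), the right side has no limit.
\end{proof}

Although $\gamma$ is close to $\bar\gamma$, their derivatives can differ at leading order. Let $c_*$ be the maximum of $c$ on the unit sphere of $E$, and put
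\[
r_*=\frac1{16N^2c_*^2}.
\]
Evaluating $c$ at $\pm(1,-1,0,\dots,0)/\sqrt2$ shows that $c_*\ge1/\sqrt2$. Hence $r_*\le1/(8N^2)$.

\begin{theorem}\label{thm:osc}
Fix $\bM$ and $r$. For all sufficiently small $\eps$, uniformly in $t_f\in(0,\infty]$, every optimal control of $\mathcal C_N$ satisfies
\begin{equation}\label{eq:NLode}
2Nr\dot\gamma+\norm{\bx}^2=4Nr\gamma\frac{c(\bx)}{\norm{\bx}^2}+O(\norm{\bx}^3).
\end{equation}
Moreover:
\begin{enumerate}
\item If $r<r_*$ and $\eps$ is small enough, then $\dot\gamma<0$ on $[0,t_f)$ for every horizon.
\item If $r>r_*$, $c(\bx_0/\eps)=c_*$ and $\eps$ is small enough, then $\dot\gamma(0)>0$ whenever $t_f\ge\eps^{-2}$. If $t_f=\infty$, then $\dot\gamma$ changes sign infinitely often.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the last identity of (\ref{eq:EL}). First, $\frac12\partial_\bG q=\bx^T\bG=-q/(2N)+O(s^3)$. Second, by Lemmas \ref{lem:basic} and \ref{lem:costate},
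\[
\bl^T[\bF,\bG]=\frac{Yc(\bx)}{N\rho}+O(s^4)=2r\gamma\frac{c(\bx)}q+O(s^3).
\]
This proves (\ref{eq:NLode}), which we rewrite as
\[
\frac{2Nr\dot\gamma}q=-1+\sqrt{\frac r{r_*}}\cdot\frac{\sqrt r\gamma}{\norm{\bx}}\cdot\frac{c(\bx/\norm{\bx})}{c_*}+O(s).
\]
By (\ref{eq:prof2}), $0<\sqrt r\gamma/\norm{\bx}\le1+O(s)$. This gives item 1.

If $t_f\ge\eps^{-2}$, then $\norm{\bx(t_f)}\le C\eps^2$ by (\ref{eq:apriori}). So $\sqrt r\gamma(0)/\eps=1+O(\eps)$ by (\ref{eq:prof2}), and $\dot\gamma(0)>0$ under the hypotheses of item 2. If $t_f=\infty$, then $\sqrt r\gamma/\norm{\bx}\to1$. By (\ref{eq:direction}) and (\ref{eq:ap}), the right side has lower limit at most $-1$ and upper limit at least $\sqrt{r/r_*}-1-C\eps>0$.
\end{proof}

The right side of (\ref{eq:NLode}) is the contribution of the Lie bracket, and it is absent from (\ref{eq:QLode}). It produces oscillations of the kind observed numerically in \cite{GF17}, where $r=0.2>r_*$.

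\subsection{Uniqueness of the Optimal Control}

Near the equilibrium, the cost is strongly convex on a set of controls that contains all minimizers. The following lemma is proved in Appendix \ref{app:tech}.

\begin{lemma}\label{lem:convex}
For every $A\ge1$ there are $\eps_A,C_A>0$, depending only on $A,\bM,r$, with the following property. Let $\eps\le\eps_A$. Suppose that both controls $\gamma_\pm=\gamma\pm h$, with their functions $\sigma_\pm$, satisfy
\begin{equation}\label{eq:class}
\sigma_\pm(t)\le A\min\{\eps,1/t\},\qquad\norm{\gamma_\pm}_{L^2}^2\le A\eps .
\end{equation}
Then
\[
\tfrac r2\norm{h}_{L^2}^2\le\cI(\gamma_+)+\cI(\gamma_-)-2\cI(\gamma)\le C_A\norm{h}_{L^2}^2 .
\]
\end{lemma}

\begin{theorem}\label{thm:unique}
There are $\eps_0,K>0$, depending only on $\bM$ and $r$, such that the following holds for $0<\eps\le\eps_0$ and every $t_f\in(0,\infty]$. The problem $\mathcal C_N$ has exactly one optimal control, it is positive on $[0,t_f)$, and
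\[
\cI(\bar\gamma)\le(1+K\eps^2)V(t_f).
\]
\end{theorem}
\begin{proof}
Positivity is part of Lemma \ref{lem:costate}. By (\ref{eq:apriori}) and (\ref{eq:small}), every optimal control satisfies (\ref{eq:class}) with a fixed $A$. If $\gamma_\pm$ are both optimal, then the middle expression in Lemma \ref{lem:convex} is at most zero. Hence $h=0$.

Next let $\gamma$ be the optimal control and $h=\bar\gamma-\gamma$. Theorem \ref{thm:main} and Lemma \ref{lem:calc} give $|h|\le C(t+\bar a)^{-2}$ and, for small $\eps$, $|h|\le C\eps\gamma$. Thus $\int|h|\le C\eps$, and $\gamma\pm h$ satisfy (\ref{eq:class}) with a larger fixed $A$. Since $\cI(\gamma-h)\ge\cI(\gamma)$, Lemma \ref{lem:convex} gives
\[
\cI(\bar\gamma)-\cI(\gamma)\le C\norm{h}_{L^2}^2\le C\eps^2\norm{\gamma}_{L^2}^2\le C\eps^2V(t_f).\qedhere
\]
\end{proof}

In particular, the modeling restriction $\gamma>-1$ of \cite{GF17} holds automatically for $\eps\le\eps_0$. Uniqueness does not extend to all initial states, in contrast with Theorem \ref{thm:main}.

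\begin{proposition}\label{prop:nonunique}
For every regular tournament, the interior states with $\bx_0^T\bG(\bu_0)>0$ form a nonempty open set. For each such state and every sufficiently small $r$, there is a finite horizon for which $\mathcal C_N$ has at least two optimal controls.
\end{proposition}
\begin{proof}
Take $M_{ij}=1$ and a point of the edge $u_i=p$, $u_j=1-p$. There $\bx^T\bG=(2p-1)p(1-p)^2$, which is positive for $\frac12<p<1$. The first claim follows by continuity.

Let $Q(\beta)$, $\beta\in\mathbb R$, be the value of $q$ after following the flow of $\bG$ from $\bu_0$ for time $\beta$. Since $Q'(0)>0$, we can fix $\alpha>0$ with $Q(\alpha)>Q(0)$. Along this flow $\rho$ is positive and has derivative $-Q/N$. Therefore
\[
\int_0^\infty Q\le N\rho(\bu_0),\qquad Q_*:=\inf_{\beta\le\alpha}Q(\beta)>0 .
\]
Put $t_f=\Lambda\sqrt r$, rescale time to $[0,1]$, and let $v=t_f\gamma$. Up to a constant factor in the cost, $\mathcal C_N$ becomes
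\[
\min\int_0^1v^2+\Lambda^2q\qquad\text{subject to}\qquad\dot\bu=\Lambda\sqrt r\,\bF+v\bG .
\]
This problem makes sense for all $\Lambda,r\ge0$. Let $\mathcal A(\Lambda,r)$ be the set of values of $\int_0^1v$ over its minimizers. Minimizers exist, and comparison with $v=0$ gives $\norm{v}_{L^2}\le\Lambda$. By Appendix \ref{app:control}, weak limits of minimizers along convergent parameters are minimizers. So $\mathcal A$ is nonempty, is locally bounded and has a closed graph. Also $\mathcal A(0,r)=\{0\}$.

Let $r=0$. Then $q=Q(\beta(t))$ with $\beta(t)=\int_0^tv$. For a minimizer, $Q(\beta(1))=\min_tQ(\beta(t))$, since otherwise setting $v=0$ after a time of minimum would lower the cost. Hence $\alpha\notin\mathcal A(\Lambda,0)$ for all $\Lambda$, and the optimal cost is at least $\Lambda^2Q(\beta(1))$. The constant control $v=\Lambda^{2/3}$ costs at most $(1+N\rho(\bu_0))\Lambda^{4/3}$. So for some large $\Lambda_1$ every minimizer has $Q(\beta(1))<Q_*$, and thus $\mathcal A(\Lambda_1,0)\subset(\alpha,\infty)$.

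By compactness and the closed graph, for all small $r>0$ we still have $\mathcal A(\Lambda_1,r)\subset(\alpha,\infty)$, and $\alpha\notin\mathcal A(\Lambda,r)$ for $0\le\Lambda\le\Lambda_1$. Consider the set of $\Lambda\in[0,\Lambda_1]$ for which $\mathcal A(\Lambda,r)$ meets $(-\infty,\alpha]$, and the set for which it meets $[\alpha,\infty)$. They are closed and nonempty, and they cover the interval. So they share a point, which is necessarily positive. At that point there are minimizers with $\int v<\alpha$ and with $\int v>\alpha$.
\end{proof}

\section{Final Discussion and Future Directions}\label{sec:final}

The quasi-linear problem of Griffin and Fan has an explicit solution on every regular tournament. That solution approximates the optimal controls of the true replicator dynamics from every interior state, with a sharp error bound that is uniform in the horizon. Two of its properties, monotonicity and uniqueness, carry over only under the conditions identified above. Circulant structure plays no role in the proofs. They use the conserved entropy, the equal damping of all modes by $\bH$, and the arithmetic in Lemma \ref{lem:res}.

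Our constants are not explicit, and we do not claim that they are uniform in $N$ or $r$. A joint limit of many strategies and long horizons would require quantitative lower bounds in Lemma \ref{lem:res}. Another open case is that of the sparse cyclic games proposed in \cite{GF17}. There the control acts on different modes at different rates, so a single profile should not be expected.

\appendix

\section{Facts from Optimal Control}\label{app:control}

Let $T<\infty$, let $\gamma_j\to\gamma$ weakly in $L^2(0,T)$, and let $\beta_j\to\beta$ in $\mathbb R$. The solutions of $\dot\bu=\beta_j\bF+\gamma_j\bG$ with $\bu(0)=\bu_0$ stay in $\Delta_N$ and are uniformly $\frac12$-H\"older. Every uniform limit point solves the limiting integral equation, whose solution is unique. So the solutions converge uniformly.

The $L^2$ norm is weakly lower semicontinuous. It follows that a weak limit of a minimizing sequence is a minimizer, where for $t_f=\infty$ we also use Fatou's lemma. Comparing with an arbitrary fixed control shows in the same way that, in Proposition \ref{prop:nonunique}, weak limits of minimizers along convergent parameters are minimizers.

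\begin{proof}[Proof of Lemma \ref{lem:EL}]
If $t_f<\infty$, then $U(t,\cdot)$ is smooth. Suppose that $t_f=\infty$. By (\ref{eq:apriori}), the tail from any large time $T$ is small. Lemma \ref{lem:compare} then applies, with the same control, to all initial points near $\bz(T)$. It bounds $\bm\Phi^T\nabla q$ there by a constant multiple of the integrable function $\sigma^2$. So $U(T,\cdot)$ is $C^1$ near $\bu(T)$, and it can be differentiated under the integral sign. Composing with the flow on $[t,T]$ gives the same conclusion for all $t$.

In both cases, the variation of constants formula shows that $\bl$ solves the first equation of (\ref{eq:EL}). For $h\in L^2$ with bounded support, it also shows that the derivative of $\cI$ in the direction $h$ is $\int(r\gamma+\bl^T\bG)h$. This must vanish, so $r\gamma=-\bl^T\bG$ almost everywhere. Then $(\bu,\bl)$ solves a smooth autonomous system, so $\gamma$ has a smooth version. Differentiating $r\gamma=-\bl^T\bG$ gives the last identity.
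\end{proof}

\section{Technical Proofs}\label{app:tech}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
Equation (\ref{eq:normal}) becomes
\begin{equation}\label{eq:w}
\dot\bw=\bR_0+\gamma\bR_1,\qquad
\bR_j(t,\Gamma,\bw)=\norm{\bz_0}^{-1}\bm\Psi^{-1}\mathbf f_j(\norm{\bz_0}\bm\Psi\bw).
\end{equation}
The matrix $\norm{\bz_0}\bm\Psi$ is $\sigma$ times an orthogonal matrix, and $\partial_\Gamma\bm\Psi=\bH\bm\Psi$. So for $\norm{\bw}\le2$ and small $\sigma$,
\begin{equation}\label{eq:R}
\bR_0=O(\sigma^2),\qquad\bR_1=O(\sigma),
\end{equation}
and the same bounds hold for the partial derivatives in $(\Gamma,\bw)$ of order at most two.

Since $\int(\sigma^2+|\gamma|\sigma)\le2\delta$, we have $\int\norm{\dot\bw}\le C\delta$ for as long as $\norm{\bw}\le2$. For small $\delta$ this bound on $\norm{\bw}$ is never reached, so the estimate holds on the whole horizon. This proves the claims about $\bw$. The variational equation of (\ref{eq:w}) has a coefficient matrix whose norm has integral $O(\delta)$. Its fundamental matrix $\bm\Psi^{-1}\bm\Phi$ is therefore $\bI+O(\delta)$.
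\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:calc}]
The case $t_f=\infty$ is immediate. Otherwise put $\phi=\omega(t_f-t)\in(0,\pi/2)$ and $\psi=\omega(t+a)=\pi/2-\phi$. The bounds on $m_a$ follow from $2\psi/\pi\le\sin\psi\le\psi$. From $\partial_a\phi=-\phi/(t_f+a)$ we get
\[
\partial_am_a=\frac2\pi(\cos\phi+\phi\sin\phi),\qquad
\partial_a\log g_a=-\frac1{t_f+a}\left(1+\frac\phi{\sin\phi\cos\phi}\right).
\]
The function $\cos\phi+\phi\sin\phi$ increases from $1$ to $\pi/2$. Also $\phi/\sin\phi\le\pi/2$ and $\cos\phi\ge(t+a)/(t_f+a)$. These facts give the two derivative bounds. Finally, $2\phi/(\pi\psi)\le\cot\psi\le1/\psi$, and
\[
\frac{2\phi}\pi=\frac{t_f-t}{(t_f-t)+(t+a)}\ge\frac12\min\left\{1,\frac{t_f-t}{t+a}\right\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:convex}]
In this proof constants may depend on $A$. For $\mu\in[-1,1]$ use the control $\gamma_\mu=\gamma+\mu h$. Its function $\sigma=\sigma_+^{(1+\mu)/2}\sigma_-^{(1-\mu)/2}$ and its $L^2$ norm again satisfy (\ref{eq:class}). Since $\int_0^\infty\min\{\eps,1/t\}^2dt=2\eps$, Lemma \ref{lem:compare} applies with $\delta\le C\eps$.

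Put $\eta(t)=\int_0^th$, $\beta(t)=\int_0^t|h|$ and $\alpha=\sigma^2+|\gamma_\mu|\sigma$. Then $\partial_\mu\Gamma=\eta$, $|\eta|\le\beta$ and $\int\alpha\le C\eps$. Let $\bw_1=\partial_\mu\bw$ and $\bw_2=\partial_\mu^2\bw$, both of which vanish at $t=0$. Differentiating (\ref{eq:w}) and using (\ref{eq:R}), we get
\begin{align*}
\norm{\dot\bw_1}&\le C\alpha(\norm{\bw_1}+\beta)+C\sigma|h|,\\
\norm{\dot\bw_2}&\le C\alpha\left(\norm{\bw_2}+(\norm{\bw_1}+\beta)^2\right)+C\sigma|h|(\norm{\bw_1}+\beta).
\end{align*}
Since $\beta$ is nondecreasing and $\sigma\le A\eps$, Gronwall's inequality gives
\[
\norm{\bw_1}\le C\eps\beta,\qquad\norm{\bw_2}\le C\eps\beta^2 .
\]
Because $q=\norm{\bz}^2+O(\norm{\bz}^3)$ is smooth, we can write $q=\sigma^2(\norm{\bw}^2+R_2(t,\Gamma,\bw))$. Here $R_2$ and its partial derivatives in $(\Gamma,\bw)$ of order at most two are $O(\sigma)$. Using $\partial_\mu\sigma^2=-\eta\sigma^2/N$ and $\norm{\bw}=1+O(\eps)$, we find
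\[
\partial_\mu^2q=\sigma^2\left(\eta^2/N^2+O(\eps\beta^2)\right).
\]
Since $\sigma\le A/t$, it follows at each time $t$ that
\[
-C\eps\,\beta^2/t^2\le q|_{\mu=1}+q|_{\mu=-1}-2q|_{\mu=0}\le C\beta^2/t^2 .
\]
Hardy's inequality \cite[Theorem 327]{HLP} states that $\int_0^{t_f}\beta^2/t^2\,dt\le4\norm{h}_{L^2}^2$. The control cost contributes exactly $r\norm{h}_{L^2}^2$ to the second difference of $\cI$. So that difference lies between $(r-C\eps)\norm{h}_{L^2}^2$ and $C\norm{h}_{L^2}^2$.
\end{proof}

\section{The Example $N=3$}\label{app:example}

For rock-paper-scissors, $c(\bx)=\pm(x_1-x_2)(x_2-x_3)(x_3-x_1)$. On the unit circle of $E$, the discriminant formula gives $c^2=\frac12-27(x_1x_2x_3)^2$. Hence $c_*=1/\sqrt2$ and $r_*=1/72$.

Let $t_f=\infty$, and let $\bu_0\ne\bu^*$ be any interior state. Every optimal trajectory has a small tail. The flow $e^{\tau\bJ}$ rotates the plane $E$ with angular speed $1/\sqrt3$, and $\kappa=\cos(3\phi)/\sqrt6$ on the unit circle for a suitable polar angle $\phi$. By (\ref{eq:prof1}), $\Gamma(t)-6\log t$ converges and $t\norm{\bx}\to6\sqrt r$. So (\ref{eq:prof2}), (\ref{eq:direction}) and (\ref{eq:b}) give constants $a$ and $\phi_0$ such that
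\[
\gamma(t)=\frac6{t+a}+\frac{12\sqrt{6r}}{t^2}\cos\left(\sqrt3\,(t+3\log t)+\phi_0\right)+o(t^{-2}).
\]
The rotation passes through every direction. By (\ref{eq:NLode}), therefore, $\gamma$ is eventually strictly decreasing if $r<1/72$, and $\dot\gamma$ changes sign infinitely often if $r>1/72$.

\end{document}
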